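# On the Communication Overhead of $k$-wise Independent Data Shuffling: A Limit of Three Quarters for Many Workers with No Excess Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master node that redistributes $N$ data points among $K$ workers can shorten its broadcast by coding, even when each worker stores only its own batch of $q=N/K$ points. The schemes proposed for this setting code along cycles of the data flow. When the workers far outnumber the points in a batch, a random shuffle has almost no short cycles, and these schemes send almost the whole data-set.

We study $k$-wise independent shuffles, which move any $k$ points exactly as a uniform permutation would. For every $k$, $\varepsilon>0$ and $K$, and all $q\ge q_0(k,\varepsilon)$, we construct one with expected overhead at most $(3/4+\varepsilon)N$. Conversely, if $q^{k-1}=o(K)$, every such shuffle needs $(3/4-1/(2k^2)-o(1))N$, even with nonlinear codes and arbitrarily long data points. In the same range cycle codes need $(k/(k+1)-o(1))N$. For linear codes the optimal constant is exactly $3/4$ for every $k\ge3$, provided that $q\to\infty$ and $q=o(\sqrt K)$. The lower bounds also cover the uniformly random shuffle; the upper bound does not.

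## I. Introduction

Distributed learning algorithms reassign the training data to the workers between epochs. Attia and Tandon [1] studied the cost of this step when the workers have no excess storage. They gave a coded scheme and a lower bound for every shuffle, and showed that the two meet at $(1-1/K)N$ for the worst one.

The shuffles used in learning are random, and for these the two bounds are far apart. Take a uniformly random shuffle with $\log K\ll q\ll K$. The scheme of [1] sends $(1-o(1))N$ points. The lower bound of [1] is only $(1/2+o(1))N$, by concentration and a union bound over the $K!$ orderings. If $q=K^{o(1)}$, even the best code along cycles sends $(1-o(1))N$ points. This suggests that random shuffling among many workers leaves nothing for coding to gain.

We examine this question for a standard measure of randomness, $k$-wise independence. It guarantees, for instance, that batch averages of fixed quantities have the same joint moments up to order $k$ as under a uniform shuffle. It also makes cycles of length at most $k$ exactly as rare, in expectation, as in a uniform shuffle.

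***Main Contributions:*** All results concern the case of no excess storage.

- For every $k$, every $K$ and all sufficiently large $q$, we construct an exactly $k$-wise independent shuffle with expected overhead at most $(3/4+\varepsilon)N$. The saving does not decay with $k$, although the saving of cycle codes does.
- We prove a converse for arbitrary codes. A shuffle with no cycle of length at most $k$ needs at least $(3/4-1/(2k^2))N$. Hence, when $q\to\infty$ and $q=K^{o(1)}$, the optimal overhead per point of $k$-wise independent shuffling tends to $3/4$ as $k$ grows.
- For linear codes over any finite field, we prove the exact bound $3N/4$ for every shuffle with no cycle of length at most three. This gives the asymptotically optimal linear overhead for each $k\ge3$ when $q\to\infty$ and $q=o(\sqrt K)$.

The batch size required by the construction is enormous, so the result is a fundamental limit and not a practical scheme.

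***Related work:*** Coded shuffling was introduced in [2]. The worst case with excess uncoded storage was treated in [3] and settled in [4], which leaves general shuffles with $N>K$ open. Cycle codes are optimal under planarity or excluded-minor conditions [5], [6]. A different relaxation of uniform shuffling, based on pliable index coding, appears in [7]. In undirected networks, coding was recently shown to beat routing [8]. The case $k=2$ of our converse is analogous to the two-hop cost bound for such networks in [9].

Our scheme broadcasts the syndrome of a Tanner code [10] of local rate $1/2$, for which counting constraints guarantees no positive rate. The closest construction is that of Kopparty and Tamo [11]. They obtain positive rate on coset graphs at every local rate, with a guarantee that decays as the graph becomes sparser. See also [12]–[14]; the last of these also uses Frobenius identities. We need rate close to $1/4$ at every girth.

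Several tools are borrowed. Runs of zero digits in exponents come from lifted codes [15], and we combine them with the noise sensitivity of recursive majority [16]. The graph is an algebraic graph of large girth in the spirit of [17]. The general converse starts from the integral used in area theorems [18]. The linear converse uses a Harder–Narasimhan argument of the kind found in [19].

## II. System Model

We use the model of [1]. The data-set $A$ consists of $N=Kq$ independent points, each uniform on a common finite alphabet and of entropy $d$. The positions $1,\dots,N$ are divided equally among the $K$ workers. A shuffle is a permutation $\pi$, known to all nodes, which moves the point in position $i$ to position $\pi(i)$.

Worker $v$ stores only its old batch $A_v$ and must obtain its new batch $A'_v$. The master broadcasts a function $X$ of $A$ such that

$$H(A'_v\mid A_v,X)=0\qquad\text{for all }v.\tag{1}$$

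The overhead is $R=H(X)/d$. Let $R^*(\pi)$ be its infimum over all schemes and alphabets. A scheme is *linear* if the points are vectors over a finite field and $X$ is linear in $A$. Let $R^{\rm lin}(\pi)$ be the infimum over linear schemes, with any field and vector length.

**Definition 1 ($k$-wise Independent Shuffle).** A random shuffle is $k$-wise independent if, for any $k$ distinct positions $i_1,\dots,i_k$, the tuple $(\pi(i_1),\dots,\pi(i_k))$ is uniform over all $k$-tuples of distinct positions.

Our goal is to characterize

$$\bar R_k=\min \mathbb E\,R^*(\pi),\qquad \bar R_k^{\rm lin}=\min \mathbb E\,R^{\rm lin}(\pi),$$

where the minima range over the distributions of $k$-wise independent shuffles. In asymptotic statements $k$ is fixed, $K\to\infty$, and $q$ is a function of $K$.

## III. Properties of $k$-wise Independent Shuffles

**Definition 2 (Shuffle Graph).** The shuffle graph has the workers as vertices. Each data point $x_e$ gives an arc $e$ from the worker that holds it to the worker that needs it. We write $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ for the arcs leaving and entering $v$.

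Its adjacency matrix is the shuffle matrix of [1]. Unless called directed, cycles and walks ignore directions. A loop is a cycle of length one, and two arcs joining the same two workers form a cycle of length two. The *girth* is the length of a shortest cycle, and $\nu_k(\pi)$ is the number of cycles of length at most $k$.

**Remark 1 (Cycle Codes).** A directed cycle of length $m$ can be served by $m-1$ sums of consecutive points. A *cycle code* applies this to a fractional packing of directed cycles and sends the rest uncoded. Cycle codes do at least as well as the scheme of [1], because its pairs are cycles and its leftovers decompose into cycles.

The saving of a cycle code is the total weight of its packing. Cycles of length at most $k$ contribute at most $\nu_k$, and longer ones at most $N/(k+1)$. Every cycle code therefore has

$$R\ge \frac{k}{k+1}N-\nu_k(\pi).\tag{2}$$

**Lemma 1 (Few Short Cycles).** *If $\pi$ is $k$-wise independent and $N\ge2k$, then $\mathbb E\,\nu_k\le 2(4q)^k$. This is $o(N)$ when $q^{k-1}=o(K)$.*

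*Proof.* A possible cycle of length $m\le k$ is described by its workers, the directions of its arcs, and $m$ distinct points held by the tails. There are at most $K^m2^mq^m$ descriptions. The points all reach the prescribed workers with probability at most $q^m/(N-m)^m\le(2/K)^m$. Summing $(4q)^m$ over $m\le k$ gives the bound. ∎

## IV. Main Results

**Theorem 1.** *Let $k\ge1$ and $\varepsilon>0$.*

*(a) For some $K$ and $N$ there is a shuffle of girth greater than $k$ with $R^{\rm lin}(\pi)\le(3/4+\varepsilon)N$.*

*(b) There is $q_0(k,\varepsilon)$ such that, for every $K$ and every $q\ge q_0$,*
$$\bar R_k\le\bar R^{\rm lin}_k\le\left(\tfrac34+\varepsilon\right)N.$$

**Theorem 2.** *For every shuffle and every $k\ge1$,*
$$R^*(\pi)\ge\left(\frac34-\frac1{2k^2}\right)\big(N-\nu_k(\pi)\big).$$

**Theorem 3.** *For every shuffle, $R^{\rm lin}(\pi)\ge\frac34\big(N-\nu_3(\pi)\big)$.*

**Theorem 4.** *Let $K\to\infty$ and $q\to\infty$.*

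*(a) If $q^{k-1}=o(K)$, then*
$$\frac34-\frac1{2k^2}-o(1)\le\frac{\bar R_k}{N}\le\frac34+o(1),$$
*whereas cycle codes have expected overhead at least $(k/(k+1)-o(1))N$ on every $k$-wise independent shuffle. In particular, if $q=K^{o(1)}$,*
$$\lim_{k\to\infty}\liminf_{K\to\infty}\frac{\bar R_k}{N}=\lim_{k\to\infty}\limsup_{K\to\infty}\frac{\bar R_k}{N}=\frac34 .$$

*(b) If $k\ge3$ and $q=o(\sqrt K)$, then $\bar R_k^{\rm lin}=(3/4+o(1))N$.*

**Remark 2 (The Uniform Shuffle).** Lemma 1 applies to a uniformly random shuffle for every fixed $k$. By Theorems 2 and 3, its expected overhead is at least $(3/4-o(1))N$ for arbitrary codes if $q=K^{o(1)}$, and for linear codes if $q=o(\sqrt K)$. Theorem 1 shows that, as $q\to\infty$, the joint laws of boundedly many points cannot imply a larger constant.

## V. Proof of Theorem 1 (Upper bound)

***Example 1:*** Place 16 points in a $4\times4$ checkerboard, with one worker for each row and each column. A row worker holds its black cells and needs its white cells. A column worker does the opposite.

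Let $C$ be the space of arrays whose rows and columns lie in a $[4,2]$ MDS code, so that $\dim C=4$. The master sends the array modulo $C$, which takes 12 symbols. Two arrays with the same broadcast differ by an element of $C$. If they agree on the two cells that a worker holds, they agree on its whole row or column. Thus every worker decodes, and the overhead is $3N/4$.

The graph in this example is full of 4-cycles. We now remove all short cycles while keeping the dimension of $C$ near $N/4$. We may assume that $k\ge2$ and $\varepsilon<1/20$, and it suffices to prove the theorem with $5\varepsilon$ in place of $\varepsilon$.

### A. The graph

Let $\mathcal R$ be the $\mathbb F_2$-algebra generated by noncommuting elements $a,b$, in which $a^2=b^2=0$ and all words longer than $k$ vanish. It has a basis consisting of $1$ and the alternating words, so its dimension is $n=2k+1$.

For a finite field $\mathbb F$ of characteristic two, chosen below, identify $\mathcal R\otimes\mathbb F$ with $\mathbb F^n$. Let $E$ be its set of units, that is, the elements with nonzero constant term. For $c\in\{a,b\}$ we have

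$$(1+sc)(1+s'c)=1+(s+s')c.\tag{3}$$

Hence $E$ is partitioned into *$c$-lines* $\{(1+sc)z:s\in\mathbb F\}$, each of size $|\mathbb F|$. Let $\mathcal H$ be the bipartite graph whose vertices are the $a$-lines and the $b$-lines, in which each $z\in E$ is an edge joining the two lines through $z$.

A cycle of length $g$ gives an identity $(1+s_gc_g)\cdots(1+s_1c_1)z=z$, with alternating letters $c_j$ and nonzero $s_j$. Since $z$ is a unit, the product equals $1$. If $g\le k$, however, the word $c_g\cdots c_1$ has coefficient $\prod_j s_j\ne0$ in this product. So $\mathcal H$ has girth greater than $k$.

### B. Polynomials restricted to lines

For $f\in\mathbb F_2[z_1,\dots,z_n]$ define polynomials $D^c_jf$ by

$$f\big((1+sc)z\big)=\sum_{j\ge0}s^j\,(D^c_jf)(z).$$

The substitution is linear in $z$ and of degree one in $s$. Thus $D_j^c$ does not raise degrees, and $D^c_jf=0$ for $j>\deg f$. By (3), $D^c_jD^c_{j'}=\binom{j+j'}{j}D^c_{j+j'}$.

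Fix $w$ with $2^w\ge n$. For an integer $\ell\ge1$ to be chosen, put

$$\eta=2^{-nw},\qquad i=\ell w,\qquad Q=2^{2i},\qquad\delta=2(1-\eta)^\ell .$$

The *marked bit* of an integer is its binary digit of weight $2^i$. Write $D^c=D^c_{2^i}$. Lucas' theorem gives $(D^c)^2=0$, and also

$$D^cf=0\ \Longrightarrow\ D^c_jf=0\ \text{ for every $j$ with marked bit }1.\tag{4}$$

Let $P$ be the span of the $Q^n$ monomials whose exponents are all less than $Q$. Divide the $2i$ binary positions into consecutive *strips* $0,\dots,2\ell-1$ of width $w$, starting from the least significant position. A strip is *empty* in a monomial if all $n$ exponents have only zeros there. In a uniformly random monomial, the strips are empty independently, each with probability $\eta$.

Call a monomial *separated* if it has an empty strip of index less than $\ell$ and one of index at least $\ell$. Let $P_0$ be the span of the separated monomials, and let $V_c=P_0\cap\ker D^c$.

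**Lemma 2.**

*(i) If $f\in P_0$ and $D^c_jf\neq0$, then $j<nQ$ and $(j\bmod 2^i)\le2^i-n$.*

*(ii) $\dim P_0\ge(1-\delta)Q^n$ and $\dim V_c\ge(\frac12-\delta)Q^n$.*

*(iii) $\dim(V_a\cap V_b)\ge\eta^2Q^n$.*

*Proof.* Suppose that strip $r$ is empty in a monomial $\mu$, and let $\tau=(r+1)w$. Splitting the exponents at position $\tau$ gives

$$\mu=\mu_1\mu_2^{2^\tau},\qquad \deg\mu_1\le n(2^{rw}-1)\le 2^\tau-n.\tag{5}$$

After the substitution $z\mapsto(1+sc)z$, the first factor has degree at most $2^\tau-n$ in $s$. The second factor is a polynomial in $s^{2^\tau}$.

(i) Choose $r<\ell$, so that $\tau\le i$. Every exponent $j$ of $s$ that occurs has $(j\bmod2^\tau)\le2^\tau-n$, and hence $(j\bmod 2^i)\le2^i-n$. Also $j\le\deg\mu<nQ$. Both properties pass to linear combinations.

(ii) The first bound is a union bound. For the second, choose $r\ge\ell$, so that $\tau>i$. Then $D^c\mu=(D^c\mu_1)\mu_2^{2^\tau}$. Since $\deg D^c\mu_1<2^\tau$, all exponents remain below $Q$. Thus $D^cP_0\subseteq P$.

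The ideal $(z_1^Q,\dots,z_n^Q)$ is preserved by linear substitutions in characteristic two, and therefore by $D^c$. On the quotient, which we identify with $P$, the induced operator has square zero. Its rank is therefore at most $Q^n/2$. It agrees with $D^c$ on $P_0$, so $\dim V_c\ge\dim P_0-Q^n/2$.

(iii) A monomial in which strips $\ell-1$ and $\ell$ are both empty is separated. In (5) with $r=\ell$ it has $\deg\mu_1<2^i$, so both $D^a$ and $D^b$ annihilate it. ∎

Thus $V_a$ and $V_b$ each fill about half of $P$ or more, and their overlap is at least a fraction $\eta^2$ that does not depend on $\ell$. The next step amplifies this small overlap to almost $1/4$.

### C. The code

Let $\Phi:\{0,1\}^m\to\{0,1\}$, with $m=3^h$, be the recursive majority-of-three function of depth $h$. It is monotone, and it equals $1$ on exactly half of its inputs.

In $\pm1$ notation, the majority of three bits is $(y_1+y_2+y_3-y_1y_2y_3)/2$. So three independent pairs of unbiased bits, each with correlation $\rho$, have majorities with correlation $(3\rho+\rho^3)/4$. This map is increasing, and its iterates tend to $0$ from every point of $(-1,0]$.

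Choose $h$ so that the $h$-th iterate of $4\eta^2-1$ is at least $-\varepsilon$. This choice does not involve $\ell$. Then choose $\ell$ so that $m\delta\le\varepsilon$ and $1/Q\le\varepsilon$. Let $\mathbb F$ be the field with $Q^m$ elements.

For $0\le j<Q^m$, let $\beta_r(j)$ be the marked bit of the $r$-th base-$Q$ digit of $j$. Define the *local code* $C_0\subseteq\mathbb F^{\mathbb F}$ as the span of the functions $s\mapsto s^j$ for which

$$\Phi\big(1-\beta_0(j),\dots,1-\beta_{m-1}(j)\big)=1 .$$

It has dimension $|\mathbb F|/2$. It is also invariant under translations of $s$. Indeed, the exponents occurring in $(s+s_0)^j$ arise from $j$ by changing ones to zeros, and $\Phi$ is monotone.

Let $C$ be the space of functions $f:E\to\mathbb F$ such that $s\mapsto f((1+sc)z)$ lies in $C_0$ for all $z\in E$ and both letters $c$.

**Lemma 3.** $\dim C\ge(\frac14-4\varepsilon)|E|$.

*Proof.* Choose a basis $\mathcal B$ of $P_0$ that contains bases of $V_a\cap V_b$, of $V_a$ and of $V_b$. For $f\in\mathcal B$, let $\xi^c(f)$ be the indicator of $f\in V_c$. To each tuple $(f_0,\dots,f_{m-1})\in\mathcal B^m$ associate

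$$f=\prod_{r=0}^{m-1}f_r^{\,Q^r}.\tag{6}$$

The coefficients lie in $\mathbb F_2$, so $f_r^{Q^r}=f_r(z_1^{Q^r},\dots,z_n^{Q^r})$. By uniqueness of base-$Q$ expansions, (6) identifies $P^{\otimes m}$ with the polynomials whose exponents are below $|\mathbb F|$. The products (6) are therefore linearly independent as functions $\mathbb F^n\to\mathbb F$.

*Membership.* We claim that if $\Phi(\xi^c(f_0),\dots,\xi^c(f_{m-1}))=1$, then $f$ restricts to an element of $C_0$ on every $c$-line.

The restriction is a linear combination of powers $s^{\sum_rj_rQ^r}$ with $D^c_{j_r}f_r\ne0$ for all $r$. Write $j_r=j'_r+Qy_r$ with $0\le j_r'<Q$. Lemma 2(i) gives $y_r\le n-1$. Since $s^{Q^m}=s$ on $\mathbb F$, this power is the same function as $s^j$, where

$$j=\sum_r(j'_r+y_{r-1})Q^r,\qquad y_{-1}=y_{m-1}.$$

By Lemma 2(i) again, adding $y_{r-1}$ to $j'_r$ changes no bit of weight $2^i$ or more. Hence $j'_r+y_{r-1}<Q$, and $\beta_r(j)$ is the marked bit of $j_r$. By (4), that bit is zero whenever $\xi^c(f_r)=1$. Monotonicity of $\Phi$ proves the claim.

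*Counting.* For a uniform element of $\mathcal B$, Lemma 2 gives $\Pr(\xi^c=1)\ge\frac12-\delta$ and $\Pr(\xi^a=\xi^b=1)\ge\eta^2$. After enlarging the probability space, choose an event of probability $\eta^2$ inside $\{\xi^a=\xi^b=1\}$. For each $c$, extend it to an event of probability exactly $1/2$, of which at most $\delta$ lies outside $\{\xi^c=1\}$.

The indicators $\zeta^a,\zeta^b$ of these two events are unbiased and have correlation at least $4\eta^2-1$. On $m$ independent copies, $\Phi$ equals $1$ on both strings of $\zeta$'s with probability at least $(1-\varepsilon)/4$. Except with probability $2m\delta$, every $\xi$ is at least the corresponding $\zeta$. So the number of products (6) that satisfy the constraints on all lines is at least

$$(1-\delta)^m\Big(\frac{1-\varepsilon}4-2\varepsilon\Big)|\mathbb F|^n\ge\Big(\frac14-3\varepsilon\Big)|\mathbb F|^n .$$

Restricting from $\mathbb F^n$ to $E$ loses at most $|\mathbb F|^{n-1}\le\varepsilon|\mathbb F|^n$ dimensions. ∎

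### D. Data delivery

We now direct the edges so that every worker holds an information set of its local code. Let $M_c$ be the matroid on $E$ that is the direct sum, over the $c$-lines, of the coordinate matroids of $C_0$. Its rank is $|E|/2$.

A random translate of an information set of $C_0$ is again an information set, and it contains each coordinate with probability $1/2$. Hence $\mathrm{rk}_c(J)\ge|J|/2$ for every $J\subseteq E$.

The matroid partition theorem [20] states that $E$ splits into a set independent in $M_a$ and a set independent in $M_b$ if and only if $|J|\le \mathrm{rk}_a(J)+\mathrm{rk}_b(J)$ for all $J$. This condition holds, and by counting both parts are bases. Direct the edges of the first part away from their $a$-lines, and the others away from their $b$-lines. Then $\mathcal H$ is the graph of a shuffle with batch size $|\mathbb F|/2$.

The master broadcasts the data vector in $\mathbb F^E$ modulo $C$. An element of $C$ that vanishes on $\mathrm{Out}(v)$ vanishes on the whole line $v$, so every worker decodes as in Example 1. The overhead is $|E|-\dim C\le(\frac34+4\varepsilon)|E|$. This proves part (a).

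### E. From large girth to $k$-wise independence

Let $M=|E|$, which depends only on $k$ and $\varepsilon$. Take any $K$ and any $q\ge M$, and put $q_1=\lfloor q/M\rfloor$ and $I=[K]\times[q_1]$.

Fix disjoint sets of positions $B_e$, one for each arc $e$ of $\mathcal H$, each containing $q_1$ positions of every worker. Fix bijections $\alpha_e:I\to B_e$ that send $(j,j')$ to a position of worker $j$. Let $B_0$ be the set of remaining positions, so that $|B_0|<KM$. Generate $\pi$ in three steps.

1. Draw a uniform permutation $\pi_0$, and set $\pi=\pi_0$ on $B_0$.
2. For each $e$, choose a bijection $\alpha'_e:I\to\pi_0(B_e)$ that depends only on the set $\pi_0(B_e)$ and sends as many pairs $(j,j')$ as possible to a position of worker $j$. Call the other pairs *misplaced*.
3. Draw independent uniform permutations $\sigma_v$ of $I$, one for each vertex of $\mathcal H$. For each arc $e$ from $u$ to $v$, set $\pi=\alpha'_e\,\sigma_v\,\sigma_u^{-1}\alpha_e^{-1}$ on $B_e$.

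*Independence.* Any $k$ positions lie in $B_0$ and at most $k$ of the sets $B_e$. The corresponding arcs form a forest, because $\mathcal H$ has girth greater than $k$. Along a forest the permutations $\sigma_v\sigma_u^{-1}$ are independent and uniform, as one sees by removing one leaf at a time.

Condition on $\pi_0|_{B_0}$ and on all the sets $\pi_0(B_e)$. The restrictions of $\pi$ to the chosen sets $B_e$ are then independent uniform bijections onto their images. The same is true of $\pi_0$. Hence $\pi$ is exactly $k$-wise independent.

*Overhead.* For each $y\in I$, the points in positions $\alpha_e(\sigma_u(y))$, with $u$ the tail of $e$, form one copy of the data of $\mathcal H$. In this copy, vertex $v$ is played by the worker named in the first coordinate of $\sigma_v(y)$. That worker holds the points on $\mathrm{Out}(v)$, so the scheme of Section V-D delivers to it the points on $\mathrm{In}(v)$. Each point reaches its true destination unless the corresponding pair is misplaced. The master runs the scheme on all $Kq_1$ copies, and sends the misplaced points and those of $B_0$ uncoded.

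The number of positions of a given worker in $\pi_0(B_e)$ is hypergeometric, with mean $q_1$ and variance at most $q_1$. So the expected number of misplaced points is at most $MK\sqrt{q_1}$. Therefore

$$\mathbb E\,R^{\rm lin}(\pi)\le\Big(\frac34+4\varepsilon+\frac1{\sqrt{q_1}}+\frac1{q_1}\Big)N .$$

For large $q$ the last two terms sum to at most $\varepsilon$, which proves part (b). ∎

## VI. Proof of Theorem 2 (Lower bound)

Delete one arc from each cycle of length at most $k$. The remaining graph $G$ has $N'\ge N-\nu_k$ arcs and girth greater than $k$. In this section all arcs belong to $G$. We write $\widetilde H$ for entropy conditioned on $X$ and on the deleted points.

Let $Z_v$ be the points on the arcs at $v$, and let $Z$ be all points of $G$. By independence of the data,

$$\widetilde H(Z)\ge (N'-R)d.\tag{7}$$

By (1), the points on $\mathrm{Out}(v)$ determine $Z_v$ under this conditioning.

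### A. Revealing the workers in random order

For $0<p<1$, let $T$ contain each worker independently with probability $p$. Define

$$h(p)=\sum_u\mathbb E\,\widetilde H\big(Z_u\mid Z_{T\setminus\{u\}}\big).$$

Entropies are computed for fixed $T$, and the expectation is over $T$.

Give the workers independent uniform times in $[0,1]$ and apply the chain rule in time order. Given that $u$ has time $p$, the set of earlier workers is distributed as $T\setminus\{u\}$. Hence

$$\widetilde H(Z)=\int_0^1h(p)\,dp.\tag{8}$$

### B. Local side information

Fix an order on the arcs. Let $O_u$ be the set of arcs entering $u$ whose tails lie in $T$. For each arc $e$ with head $u$, define the following sets of arcs recursively, starting from $L_e^{-1}=\emptyset$:

$$J^r_e=\begin{cases}\{e\},&u\in T,\\ L^{r-1}_e,&u\notin T,\end{cases}\qquad I^r_u=\bigcup_{f\in\mathrm{Out}(u)}J^r_f,\qquad L^r_e=I_u^r\cup\{f\in O_u:f<e\}.$$

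Let $W^r_e$ be the set of endpoints of non-backtracking walks of lengths $1,\dots,r+1$ that start at $u$ and do not begin with $e$. By induction on $r$, the set $L^r_e$ is determined by $T\cap W^r_e$, and each of its arcs has an endpoint in $T\cap W_e^r$. Likewise, each arc of $I_u^r$ has an endpoint in $T$ that is reached from $u$ by a non-backtracking walk of length between $1$ and $r+1$.

A closed non-backtracking walk of positive length contains a cycle. The girth assumption therefore gives two facts.

- **(F1)** If $r\le k-1$, every arc of $I^r_u\cup O_u$ has an endpoint in $T\setminus\{u\}$.
- **(F2)** If $r\le k-2$, the set $L_e^r$ is independent of whether the endpoints of $e$ belong to $T$.

### C. A telescoping sum

Write $x_J$ for the points on a set $J$ of arcs. For $0\le r\le k-1$,

$$\begin{aligned}
\widetilde H(Z_u\mid Z_{T\setminus\{u\}})
&\overset{(a)}\le \widetilde H\big(Z_u\mid x_{I^r_u},x_{O_u}\big)\\
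&\overset{(b)}=\widetilde H\big(Z_u\mid x_{I_u^r}\big)-\sum_{e\in O_u}\widetilde H\big(x_e\mid x_{L^r_e}\big)\\
&\overset{(c)}\le\sum_{f\in\mathrm{Out}(u)}\widetilde H\big(x_f\mid x_{J^r_f}\big)-\sum_{e\in O_u}\widetilde H\big(x_e\mid x_{L^r_e}\big).
\end{aligned}\tag{9}$$

Step (a) follows from (F1). Step (b) is the chain rule, since $x_{O_u}$ is part of $Z_u$. Step (c) holds because the points on $\mathrm{Out}(u)$ determine $Z_u$ and $J_f^r\subseteq I_u^r$.

Define

$$m_r=\sum_e\mathbb E\,\widetilde H(x_e\mid x_{J_e^r}),\qquad l_r=\sum_e\mathbb E\,\widetilde H(x_e\mid x_{L_e^r}),\qquad\kappa=\frac p{1-p}.$$

Then $m_0\le(1-p)N'd$. For $r\le k-2$, applying (F2) to the head of $e$ gives $m_{r+1}=(1-p)l_r$. Applying it to the tail shows that the subtracted terms in (9), summed over $u$, have expectation $p\,l_r$. For $r=k-1$ we discard those terms. Thus

$$h(p)\le m_r-\kappa m_{r+1}\quad(0\le r\le k-2),\qquad h(p)\le m_{k-1}.$$

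Multiply the $r$-th inequality by $\kappa^r$ and add. The right side telescopes to $m_0$, so for $p\neq\frac12$,

$$h(p)\le\frac{(1-p)N'd}{1+\kappa+\dots+\kappa^{k-1}}=\frac{1-2p}{1-\kappa^k}\,N'd.\tag{10}$$

Substitute $y=|1-2p|$ and let $\theta=(1+y)/(1-y)$, so that $\theta\ge e^{2y}$. The last fraction in (10) equals $y+y/(\theta^k-1)$ for $p<\frac12$, and $y/(\theta^k-1)$ for $p>\frac12$. Its integral over $p$ is therefore

$$\frac14+\int_0^1\frac{y\,dy}{\theta^k-1}\le\frac14+\int_0^\infty\frac{y\,dy}{e^{2ky}-1}=\frac14+\frac1{4k^2}\sum_{j\ge1}\frac1{j^2}<\frac14+\frac1{2k^2}.$$

Together with (7) and (8), this gives $R\ge(\frac34-\frac1{2k^2})N'$. ∎

## VII. Proof of Theorem 3 (Lower bound for linear codes)

### A. Two independent random subspaces

**Lemma 4.** *Let $U,U'$ be independent random subspaces of an $m$-dimensional space $\Gamma$ over a finite field. Put $f(W)=\mathbb E\dim(W\cap U)$ and $g(W)=\mathbb E\dim(W\cap U')$. If $f(W)+g(W)\le\lambda\dim W$ for every subspace $W$, then*
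$$\mathbb E\dim(U\cap U')\le\lambda^2m/4.$$

*Proof.* For $p\in[0,1]$ let

$$\psi_W(p)=\max_{W'\subseteq W}\big(f(W')-p\dim W'\big).$$

This function is convex and piecewise linear, with $\psi_W(0)=f(W)$ and $\psi_W(1)=0$. Away from its breakpoints, $-\psi'_W(p)$ is the dimension of any maximizer. Let $F_p$ be a maximizer for $W=\Gamma$, chosen piecewise constant in $p$.

The function $f$ is supermodular:
$$f(W')+f(F_p)\le f(W'\cap F_p)+f(W'+F_p).$$
So if $W'$ is a maximizer within $W$, then $W'\cap F_p$ is one too. Hence $-\psi_W'(p)\le\dim(W\cap F_p)$, and

$$f(W)\le\int_0^1\dim(W\cap F_p)\,dp .$$

Set $W=U'$ and use independence:

$$\mathbb E\dim(U\cap U')\le\int_0^1g(F_p)\,dp\le\int_0^1\big(\lambda\dim F_p-f(F_p)\big)\,dp .$$

Now $f(F_p)=\psi_\Gamma(p)+p\dim F_p$, and integration by parts gives $\int_0^1\psi_\Gamma\,dp=\int_0^1p\dim F_p\,dp$. The right side therefore equals $\int_0^1(\lambda-2p)\dim F_p\,dp$, which is at most $\lambda^2m/4$. ∎

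### B. Choosing a schedule

Delete arcs to obtain a graph $G$ with $N'\ge N-\nu_3$ arcs and girth greater than three. Consider a linear scheme with overhead $R$, and let $d$ now count the field symbols in a point. Let $C$ be the space of data vectors that vanish on the deleted arcs and give $X=0$. Then $\dim C\ge(N'-R)d$, so it suffices to prove that $\dim C\le N'd/4$.

By (1), on $C$ the points on $\mathrm{In}(v)$ are a linear function of the points on $\mathrm{Out}(v)$. Extend this function linearly to all inputs, and let $C_v$ be its graph. The coordinates on $\mathrm{Out}(v)$ form a basis of the dual space $C_v^*$, and every linear relation that holds on $C_v$ holds on $C$.

A *schedule* consists of a basis of the linear forms in $x_e$, for each arc $e$, and a real number $\phi_b$ for each basis form $b$. Draw independent uniform variables $t_v\in[0,1]$. A form $b$ on an arc with endpoints $u,v$ is revealed at time $\phi_b+t_u+t_v$.

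Let $\mu_v$ be the least total time of a set of forms, on arcs at $v$, that restricts to a basis of $C_v^*$. The greedy algorithm attains this minimum. For $\varepsilon>0$ define

$$\Psi=\sum_v\mathbb E\,\mu_v-\sum_b\big(\phi_b+\varepsilon\phi_b^2\big).$$

Using the forms on $\mathrm{Out}(v)$ at every $v$ shows that $\Psi\le N'd-\varepsilon\sum_b\phi_b^2$. Also $\Psi\ge0$ when all $\phi_b=0$. There are finitely many choices of bases, so $\Psi$ has a maximizer. Fix one. It satisfies

$$|2\varepsilon\phi_b|\le\delta:=2\sqrt{\varepsilon N'd}\qquad\text{for all }b.$$

### C. The contribution of one block

A *block* is the set of basis forms on one arc that share a value $\phi$. Since $G$ is simple, distinct blocks almost surely have distinct times.

Fix a block on an arc with endpoints $u,v$. Let $\Gamma$ be its span, $m=\dim\Gamma$, and $\lambda=1-2\varepsilon\phi$. Let $U_v\subseteq\Gamma$ consist of the forms that, on $C_v$, are combinations of forms at $v$ revealed strictly earlier. Define $U_u$ in the same way.

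The order of the blocks at $v$ depends only on the variables $t_w$ of the neighbors $w$ of $v$, because $t_v$ is common to all their times. Since $G$ has no triangle, $u$ and $v$ have disjoint sets of neighbors. Thus $U_u$ and $U_v$ are independent.

Take a subspace $W\subseteq\Gamma$. Replace the block by a basis of $\Gamma$ that contains a basis of $W$, which leaves $\Psi$ unchanged. Now lower $\phi$ on the basis of $W$. By the greedy rule, $\mu_v$ initially falls at rate $\dim W-\dim(W\cap U_v)$, and similarly for $\mu_u$. These functions are uniformly Lipschitz in the shift, so we may differentiate under the expectation. Maximality of $\Psi$ gives

$$\mathbb E\dim(W\cap U_u)+\mathbb E\dim(W\cap U_v)\le\lambda\dim W.\tag{11}$$

Raising $\phi$ on the whole block gives the reverse inequality for $W=\Gamma$. Hence $\mathbb E\dim U_u+\mathbb E\dim U_v=\lambda m$.

Finally, compute $\dim C$ by adding all blocks in time order and tracking the rank of their restrictions to $C$. Our block adds at most $m-\dim(U_u+U_v)$. By (11) and Lemma 4, its expected contribution is at most

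$$m-\lambda m+\frac{\lambda^2m}4=\Big(1-\frac\lambda2\Big)^2m\le\frac{(1+\delta)^2}{4}\,m .$$

Summing over the blocks gives $\dim C\le(1+\delta)^2N'd/4$. Letting $\varepsilon\to0$ completes the proof. ∎

## VIII. Proof of Theorem 4

### A. Achievability

Fix $k$ and $\varepsilon$. Since $q\to\infty$, eventually $q\ge q_0(k,\varepsilon)$. Theorem 1(b) then gives $\bar R_k\le\bar R_k^{\rm lin}\le(3/4+\varepsilon)N$, and $\varepsilon$ is arbitrary.

### B. Converse

If $q^{k-1}=o(K)$, Lemma 1 gives $\mathbb E\,\nu_k=o(N)$ uniformly over all $k$-wise independent shuffles. Taking expectations in Theorem 2 and in (2) gives the lower bounds in part (a). If $q=K^{o(1)}$, the hypothesis holds for every fixed $k$, and the double limits follow.

For part (b), a $k$-wise independent shuffle with $k\ge3$ is also $3$-wise independent. So $\mathbb E\,\nu_3=o(N)$ when $q^2=o(K)$, and Theorem 3 applies. ∎

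## IX. Conclusion

With no excess storage, $q\to\infty$ and $q=K^{o(1)}$, the optimal overhead of $k$-wise independent shuffling approaches three quarters of the data-set as $k$ grows, while the overhead of cycle codes approaches the whole data-set. For linear codes, with $q\to\infty$ and $q=o(\sqrt K)$, the cost stops increasing at $k=3$.

Three questions remain open here. For the uniformly random shuffle with $q=K^{o(1)}$, our bounds place the overhead between $(3/4-o(1))N$ and $N$. For fixed $k\ge3$, we do not know whether nonlinear codes can use the gap of $1/(2k^2)$ in Theorem 2. Finally, we do not know how small the batch size in Theorem 1(b) can be made.
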